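\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{A}\hspace{-2pt}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aref}[1]{\textbf{A\ref{#1}}}

\title{Averaging by comparison: A short convergence proof\\ for multiscale diffusion samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the averaging theorem of Cordero-Encinar, Duncan, Reich and Akyildiz for the samplers \textsc{MultALMC} and \textsc{MultCDiff}. The theorem states that, for a strongly log-concave target with Lipschitz score, the slow component converges to the averaged dynamics, uniformly in time and in every $L^p$. The original proof invokes a general averaging principle. Ours rests on one comparison inequality for ordinary differential equations. This inequality makes the slow component the fixed point of a contraction, and it yields a law of large numbers showing that the averaged path is almost a fixed point. No time discretisation, Poisson equation or It\^o formula is needed. The argument also reaches the endpoints of the diffusion path, where the coefficients blow up.
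\end{abstract}

\section{Introduction}\label{sec:intro}
Sampling along a diffusion path requires the scores of noised versions of the target, and each score is a conditional expectation. \citet{source} replace this expectation by a single fast Langevin particle that runs alongside the sampler. Their main result, Theorem~4.1, justifies the replacement: as the scale separation parameter $\eps$ tends to zero, the sampler converges strongly to the dynamics driven by the exact score.

Their proof checks the hypotheses of the averaging principle of \citet{liu} for each of three systems, so the reason for convergence lies inside that principle. In this work we prove the theorem directly. Beyond textbook facts on Lipschitz differential equations and Brownian motion, the only input is that a Langevin diffusion preserves its Gibbs measure. The contributions are the following.
\begin{itemize}
\item We derive existence, uniqueness and convergence from one contraction mapping (Section~\ref{sec:method}). The error is measured along the \emph{averaged} path. That path is independent of the fast noise, so it can be treated as deterministic, and no moment of the coupled system has to be estimated beforehand.
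\item We recover the theorem for all three systems and every $\eps>0$ (Section~\ref{sec:guarantees}). The proof covers the truncated systems analysed by \citet{source} as well as the untruncated ones named in their statement, up to and including the singular terminal time.
\end{itemize}

\section{Background and related work}
\subsection{Multiscale samplers}\label{subsec:systems}
Let $\pi\propto e^{-V_\pi}$ be a density on $\R^d$, let the base distribution be $\mathcal N(0,I)$, and let $B,\tilde B$ be independent Brownian motions. Each sampler has a slow state, $Z=X$ or $Z=(X,V)$, and a fast state $Y$ with
\begin{equation}\label{eq:fast}
\md Y_t=\frac1\eps f(t,Z_t,Y_t)\,\md t+\sqrt{\frac2\eps}\,\md\tilde B_t,
\qquad f(t,z,\cdot)=\nabla\log\rho_{t,z},
\end{equation}
for a probability density $\rho_{t,z}$ on $\R^d$.

\paragraph{\textsc{MultALMC}}
Fix a schedule $\lambda_t$, constants $\kappa,\tilde\lambda\in(0,1)$ and symmetric positive definite matrices $M,\Gamma$. Writing $\lambda=\lambda_{\kappa t}$, set
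\begin{equation}\label{eq:almc}
f(t,z,y)=-\frac{\nabla V_\pi(y/\sqrt\lambda)}{\sqrt\lambda}-\frac{y-x}{1-\lambda},
\qquad
S_t(x,y)=\begin{cases}
(y-x)/(1-\lambda)&\text{if }\lambda<\tilde\lambda,\\
-\nabla V_\pi(y/\sqrt\lambda)/\sqrt\lambda&\text{if }\lambda\ge\tilde\lambda.
\end{cases}
\end{equation}
The overdamped and underdamped slow equations are
\begin{gather}
\md X_t=S_t(X_t,Y_t)\,\md t+\sqrt2\,\md B_t,\label{eq:over}\\
\md X_t=M^{-1}V_t\,\md t,\qquad
\md V_t=\big(S_t(X_t,Y_t)-\Gamma M^{-1}V_t\big)\md t+\sqrt{2\Gamma}\,\md B_t.\label{eq:under}
\end{gather}
Their \emph{truncated} versions \citep[App.~B.1]{source} use the schedule $\max(\lambda_t,\lambda_\delta)$ for a small $\lambda_\delta>0$, and take $S_t(x,y)=-\nabla V_\pi(x)$ once $\lambda\ge1-\lambda_\delta$.

\paragraph{\textsc{MultCDiff}}
Fix scalars $T,\Gamma>0$ and let
\[
A=\begin{pmatrix}0&4\Gamma^{-2}\\-1&-4\Gamma^{-1}\end{pmatrix},\qquad
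D=\begin{pmatrix}0&0\\0&2\Gamma\end{pmatrix}
\]
act blockwise on $z=(x,v)\in\R^{2d}$. Let $\varphi_\tau(z|y)$ be the density at time $\tau$ of the linear diffusion with drift $Az$ and noise coefficient $\sqrt D$, started from $(y,v_0)$ with $v_0\sim\mathcal N(0,I)$. The sampler is
\begin{equation}\label{eq:cdiff}
\begin{aligned}
\md Z_t&=\big(-AZ_t+D\nabla_z\log\varphi_{T-t}(Z_t|Y_t)\big)\md t+\sqrt D\,\md B_t,\\
f(t,z,y)&=-\nabla V_\pi(y)+\nabla_y\log\varphi_{T-t}(z|y).
\end{aligned}
\end{equation}

\subsection{Averaged dynamics}
The averaged process $\bar Z$ has the same initial value and the same Brownian motion $B$ as $Z$. Its drift is the slow drift integrated against $\rho_{t,z}(\md y)$.

This average produces the exact scores. The two branches of $S_t$ differ by $f$, which has mean zero under $\rho_{t,z}$. Differentiating the Gaussian kernel shows that their common mean is the score of $\sqrt\lambda\,X+\sqrt{1-\lambda}\,N$, where $X\sim\pi$ and $N\sim\mathcal N(0,I)$ are independent. Likewise, $\nabla_z\log\varphi_{T-t}(z|y)$ averages to the score of $\int\varphi_{T-t}(z|y)\pi(y)\,\md y$.

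\subsection{Related work}
\paragraph{Time discretisation}
The standard proof of averaging is due to \citet{khasminskii}; see also \citet[Section~7.9]{fw}. It bounds the moments and time increments of the coupled system, builds an auxiliary process by freezing the slow variable on short blocks, estimates the freezing error and the ergodic error, and balances the block length against $\eps$. \citet{liu} add stopping times in order to treat locally Lipschitz coefficients. With globally Lipschitz coefficients the stopping times can be dropped, but the other steps remain. We keep the classical idea of expanding a second moment into covariances, and need neither the blocks nor the estimates on the coupled system.

\paragraph{Poisson equations}
A second approach applies It\^o's formula to a corrector \citep{pv,rsx}. It gives rates, at the price of a regularity theory for the corrector. Recently \citet{km} obtained a maximal $L^p$ estimate of order $1/2$ in this way, for a noiseless slow equation and dissipative fast dynamics. They assume bounded second derivatives of the drifts in the fast variable, whereas here $\nabla V_\pi$ is only Lipschitz.

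\paragraph{Pathwise arguments}
When the fast motion does not depend on the slow one, reducing averaging to a law of large numbers along the limit path is classical \citep[Section~7.2]{fw}. Our proof carries that reduction over to systems with feedback, using the equally classical synchronous coupling. Fast flows driven by a prescribed slow path, and deterministic stability estimates in terms of a residual, appear in fractional averaging \citep{hl,ls}, where they are combined with stochastic sewing. We do not claim these ingredients as new. Our contribution is the observation that, in the order used below, they give the whole theorem.

\paragraph{Score identities}
For \textsc{MultCDiff} we trade the singular denoising score for the target score. This is the target score identity of \citet{tsm}; see \citet{duston} for linear diffusions and \citet{young} for control variates built from it. We use it along trajectories as well as in expectation.

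\section{Averaging by comparison}\label{sec:method}
All three samplers couple \eqref{eq:fast} with a slow equation in $\R^n$ of the form
\begin{equation}\label{eq:slow}
\md Z_t=\big(b(t,Z_t,Y_t)+\alpha_tf(t,Z_t,Y_t)\big)\md t+\sigma\,\md B_t,
\end{equation}
where $\sigma$ is a constant matrix and $\alpha\in C^1([0,T];\R^{n\times d})$. The term $\alpha f$ serves only to reach the terminal time of \textsc{MultCDiff}; otherwise one can take $\alpha=0$.

A \emph{solution} is an adapted process that is continuous on $[0,T]$, has the given initial value, and satisfies the equations on compact subintervals of $(0,T)$. The integral equations then hold on all of $[0,T]$, with improper integrals at singular endpoints. The initial value $(Z_0,Y_0)$ may be deterministic, or independent of $(B,\tilde B)$ with moments of all orders. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$.

We measure the fast drift against its own contraction rate $m_t$, which may diverge at the endpoints. Throughout this section $b$ is Borel, $f$ is continuous for $0<t<T$, and there are constants $K,m_*>0$ and a continuous $m:(0,T)\to[m_*,\infty)$ such that:
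\begin{itemize}
\item[(H1)] $b(t,\cdot,\cdot)$ and $f(t,\cdot,\cdot)/m_t$ are $K$-Lipschitz and have norm at most $K$ at the origin.
\item[(H2)] $\langle f(t,z,y)-f(t,z,y'),\,y-y'\rangle\le-m_t|y-y'|^2$.
\item[(H3)] If $m$ is not integrable near $0$, then $f(t,z,Y_0)/m_t\to0$ as $t\downarrow0$ for every $z$. If $m$ is not integrable near $T$, then for every $z$ there is $y^*$ with $f(t,z,y^*)/m_t\to0$ as $t\uparrow T$.
\end{itemize}
By (H2), $\rho_{t,z}$ has sub-Gaussian tails. Since $\int f\,\md\rho_{t,z}=\int\nabla\rho_{t,z}\,\md y=0$, the averaged equation is
\begin{equation}\label{eq:avg}
\md\bar Z_t=\bar b(t,\bar Z_t)\,\md t+\sigma\,\md B_t,\qquad
\bar b(t,z)=\int b(t,z,y)\,\rho_{t,z}(\md y).
\end{equation}

\subsection{The fast process along a prescribed path}
Put $w=\sqrt{2/\eps}\,\tilde B$. If the slow variable follows a given continuous path $z$, then \eqref{eq:fast} is the ordinary differential equation
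\begin{equation}\label{eq:ode}
\eps\,\frac{\md}{\md s}(Y_s-w_s)=f(s,z_s,Y_s).
\end{equation}
Set $\Lambda(s,t)=\eps^{-1}\int_s^tm_u\,\md u$, so that $\Lambda(s,t)\ge m_*(t-s)/\eps$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $0\le r<t<T$ and let $Y,U$ be continuous on $[r,t]$. Suppose that on $(r,t)$ the path $Y$ solves \eqref{eq:ode}, while $\eps\frac{\md}{\md s}(U_s-w_s)=f(s,z_s,U_s)+h_s$ with a continuous defect $h$. Then
\begin{equation}\label{eq:comp}
|Y_t-U_t|\le e^{-\Lambda(r,t)}|Y_r-U_r|+\frac1\eps\int_r^te^{-\Lambda(s,t)}|h_s|\,\md s,
\end{equation}
and the last term is at most $\sup_{r<s<t}|h_s|/m_s$.
\end{lemma}
\begin{proof}
The noise cancels in $Y-U$, and (H2) gives $\eps\frac{\md}{\md s}|Y_s-U_s|\le-m_s|Y_s-U_s|+|h_s|$ almost everywhere. Integrating gives \eqref{eq:comp}. The substitution $u=\Lambda(s,t)$ turns $\eps^{-1}m_se^{-\Lambda(s,t)}\md s$ into $e^{-u}\md u$, which has mass at most one.
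\end{proof}

Equation \eqref{eq:ode} has a unique continuous solution $Y[z]$ on $[0,T]$ starting from $Y_0$, and $Y[z]_t$ depends only on the inputs up to time $t$. For integrable $m$ this is the Picard--Lindel\"of theorem. At a non-integrable endpoint it follows from Lemma~\ref{lem:comp} and (H3); see App.~\ref{app:endpoints}, which is the only place where (H3) is used. Four choices of $U$ now give all the estimates we need.

\begin{lemma}\label{lem:four}
Let $Y_0$ and the continuous paths $z,z'$ be deterministic, and put $N=1+|Y_0|+\|z\|_\infty$.
\begin{itemize}
\item[(a)] $|Y[z]_t-Y[z']_t|\le K\sup_{s\le t}|z_s-z'_s|$.
\item[(b)] $\|Y[z]-Y_0-w\|_\infty\le K(N+\|w\|_\infty)$.
\item[(c)] $\|Y[z]_t\|_{L^p}\le C_pN$ for $p\ge1$ and $0<t<T$, where $C_p$ depends only on $p,d,K,m_*$.
\item[(d)] For fixed $0<r<t<T$ there are random variables $U^\eps\sim\rho_{t,z_t}$, independent of $(\tilde B_s)_{s\le r}$, such that $\|Y[z]_t-U^\eps\|_{L^2}\to0$ as $\eps\to0$.
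\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $U=Y[z']$. Then $|h_s|\le Km_s|z_s-z'_s|$.

(b) Take $U=Y_0+w$. Then $|h_s|=|f(s,z_s,U_s)|\le Km_s(N+|w_s|)$.

(c) Take $U_s=w_s-w_t$, which is allowed because Lemma~\ref{lem:comp} is pathwise. Since $U_t=0$,
\[
|Y[z]_t|\le e^{-\Lambda(0,t)}\big(|Y_0|+|w_t|\big)
+K\int_0^t\big(N+|w_t-w_s|\big)\frac{m_s}{\eps}e^{-\Lambda(s,t)}\,\md s.
\]
Brownian scaling gives $\|w_t-w_s\|_{L^p}=c_p\sqrt{(t-s)/\eps}\le c_p\sqrt{\Lambda(s,t)/m_*}$. The claim follows from Minkowski's inequality, because $\sqrt u\,e^{-u}$ is bounded and integrable on $(0,\infty)$.

(d) On an extension of the probability space, draw $U_r\sim\rho_{t,z_t}$ independently of $\tilde B$. For $s\in[r,t]$ solve
\[
\md U_s=\eps^{-1}f(t,z_t,U_s)\,\md s+\md w_s.
\]
This is a Langevin diffusion started in equilibrium,\footnote{If $\rho$ is a probability density and $\nabla\log\rho$ is Lipschitz, then $\rho$ is invariant for $\md U=\nabla\log\rho(U)\,\md s+\sqrt2\,\md B$. See \citet[Theorem~2.1]{rt} for smooth $\log\rho$. The general case follows by mollifying $\log\rho$ with a symmetric kernel, which approximates both it and its gradient uniformly.} so $U_s\sim\rho_{t,z_t}$ for every $s$. The variable $U^\eps=U_t$ is a function of $U_r$ and of the increments of $\tilde B$ after $r$, which gives the independence. The defect has norm
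\[
\omega(s):=\|h_s\|_{L^2}=\|f(t,z_t,\cdot)-f(s,z_s,\cdot)\|_{L^2(\rho_{t,z_t})}.
\]
This function does not depend on $\eps$, is continuous on $[r,t]$ by dominated convergence, and vanishes at $t$. By \eqref{eq:comp} and (c),
\[
\|Y[z]_t-U_t\|_{L^2}\le e^{-m_*(t-r)/\eps}\big(C_2N+\|U_r\|_{L^2}\big)
+\frac1\eps\int_r^te^{-m_*(t-s)/\eps}\omega(s)\,\md s\longrightarrow0.\qedhere
\]
\end{proof}

For a constant path $z$, part (d) gives $\bar b(t,z)=\lim_{\eps\to0}\E\,b(t,z,Y[z]_t)$. Hence $\bar b$ is Borel, it is $K(1+K)$-Lipschitz in $z$ by (a), and $\bar b(t,0)$ is bounded by (c). So \eqref{eq:avg} has a unique solution. This solution is a function of $(Z_0,B)$, and $\|\bar Z\|_\infty$ has moments of all orders.

\subsection{A law of large numbers}
For a continuous path $z$, define
\[
I[z]_t=\int_0^t\xi_s\,\md s,\qquad \xi_s=b(s,z_s,Y[z]_s)-\bar b(s,z_s).
\]

\begin{lemma}\label{lem:lln}
In the setting of Lemma~\ref{lem:four}, let $p\ge1$. Then $\E\|I[z]\|_\infty^p\le C_p'N^p$, with $C_p'$ independent of $\eps,z,Y_0$, and $\E\|I[z]\|_\infty^p\to0$ as $\eps\to0$.
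\end{lemma}
\begin{proof}
By (c), $\|\xi_s\|_{L^p}$ is at most a constant times $N$, uniformly in $s$ and $\eps$. This gives the bound.

Fix $0<r<s<T$ and take $U^\eps\sim\rho_{s,z_s}$ from (d). The variable $b(s,z_s,U^\eps)-\bar b(s,z_s)$ is centred and independent of $\xi_r$. Therefore
\[
|\E\langle\xi_r,\xi_s\rangle|
=\big|\E\big\langle\xi_r,\,b(s,z_s,Y[z]_s)-b(s,z_s,U^\eps)\big\rangle\big|
\le K\|\xi_r\|_{L^2}\|Y[z]_s-U^\eps\|_{L^2}\longrightarrow0.
\]
Write $I=I[z]$ and note that $|I_t|^2=2\int_0^t\langle I_s,\xi_s\rangle\,\md s$. Dominated convergence, used twice, gives
\[
\E|I_t|^2=2\int_0^t\!\!\int_0^s\E\langle\xi_r,\xi_s\rangle\,\md r\,\md s\to0,
\qquad
\E\|I\|_\infty^2\le2\int_0^T\|I_s\|_{L^2}\|\xi_s\|_{L^2}\,\md s\to0.
\]
As $\|I\|_\infty$ is bounded in every $L^q$, it tends to zero in every $L^p$.
\end{proof}

\subsection{The slow process as a fixed point}
Let $a=\|\alpha\|_\infty+\int_0^T|\alpha'_s|\,\md s$.

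\begin{proposition}\label{prop:avg}
Assume (H1)--(H3). Whenever $4\eps aK\le1$, the system \eqref{eq:fast}, \eqref{eq:slow} has a unique solution $(Z^\eps,Y^\eps)$. Moreover, $\E\|Z^\eps-\bar Z\|_\infty^p\to0$ as $\eps\to0$, for every $p>0$.
\end{proposition}
\begin{proof}
Fix the initial values and the Brownian paths. The solutions are exactly the pairs $(z,Y[z])$ in which $z\in C([0,T];\R^n)$ is a fixed point of
\[
\Psi(z)_t=Z_0+\sigma B_t+\int_0^tb(s,z_s,Y[z]_s)\,\md s+\int_0^t\alpha_s\,\md G[z]_s,
\]
where, by \eqref{eq:ode},
\[
G[z]_t=\int_0^tf(s,z_s,Y[z]_s)\,\md s=\eps\big(Y[z]_t-Y_0-w_t\big).
\]
Integration by parts gives $|\int_0^t\alpha\,\md G|\le a\sup_{s\le t}|G_s|$, both for $G=G[z]$ and for $G=G[z]-G[z']$.

Use the usual weighted norm $\|z\|_*=\sup_te^{-\beta t}|z_t|$, with $\beta=4K(1+K)$. Lemma~\ref{lem:four}(a) yields
\[
\|\Psi(z)-\Psi(z')\|_*\le\Big(\frac{K(1+K)}\beta+\eps aK\Big)\|z-z'\|_*\le\frac12\|z-z'\|_*.
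\]
So $\Psi$ has a unique fixed point $Z^\eps$, which is adapted because the Picard iterates are. The same inequality gives $\|Z^\eps-\bar Z\|_*\le2\|\Psi(\bar Z)-\bar Z\|_*$. Since $\Psi(\bar Z)-\bar Z=I[\bar Z]+\int_0^\cdot\alpha\,\md G[\bar Z]$, Lemma~\ref{lem:four}(b) shows that
\[
\|Z^\eps-\bar Z\|_\infty\le2e^{\beta T}\Big(\|I[\bar Z]\|_\infty
+aK\big(\eps\bar N+\sqrt{2\eps}\,\|\tilde B\|_\infty\big)\Big),
\qquad \bar N=1+|Y_0|+\|\bar Z\|_\infty.
\]

The second term tends to zero in every $L^p$. For the first, condition on $(Y_0,\bar Z)$, which is independent of $\tilde B$. By Lemma~\ref{lem:lln}, the conditional $p$-th moment of $\|I[\bar Z]\|_\infty$ tends to zero and is bounded by the integrable variable $C_p'\bar N^p$. Dominated convergence proves the claim for $p\ge1$, and Jensen's inequality covers $p<1$.
\end{proof}

\section{Theoretical guarantees}\label{sec:guarantees}
We now return to the samplers of Section~\ref{subsec:systems}. The first assumption is that of \citet{source}. The second omits their requirements of H\"older continuity and weak differentiability.

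\begin{assumption}\label{a:target}
$V_\pi$ is $M_\pi$-strongly convex for some $M_\pi>0$, and $\nabla V_\pi$ is $L_\pi$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:schedule}
The schedule $\lambda:[0,\infty)\to[0,1]$ is continuous and non-decreasing.
\end{assumption}

The equations themselves impose two conventions on \textsc{MultALMC}. First, \eqref{eq:almc} is defined only for $0<\lambda<1$. The horizon $T$ is therefore any finite time such that the schedule in use, truncated or not, satisfies this for $0<t<T$. The values $0$ and $1$ are allowed at the endpoints. Second, for an \emph{untruncated} system in which $1/\lambda_{\kappa t}$ is not integrable near $0$, we take $Y_0=0$, since no continuous solution starts from any other value (App.~\ref{app:endpoints}). In all other cases the initial condition is arbitrary. These include every case treated in the original proof.

\begin{theorem}[{\citealp[Theorem~4.1]{source}}]\label{thm:main}
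Assume \Aref{a:target} and \Aref{a:schedule}. Couple \eqref{eq:fast} with \eqref{eq:over} or \eqref{eq:under}, truncated or not, or with \eqref{eq:cdiff}. For every $\eps>0$ the system has a unique solution on $[0,T]$, and for every $p>0$,
\[
\lim_{\eps\to0}\E\Big(\sup_{t\in[0,T]}|Z_t^\eps-\bar Z_t|^p\Big)=0.
\]
In particular, this holds for the position component $X^\eps-\bar X$.
\end{theorem}

It remains only to read off $m$, $b$ and $\alpha$ for each system, which is done in App.~\ref{app:proof}.

If the schedule stays below $1$ forever, uniqueness joins the solutions into one defined for all $t\ge0$. If it reaches $1$ at time $T$, the fast equation has no meaning afterwards. The truncated slow equation can still be continued. It then coincides with the averaged equation, so Gr\"onwall's inequality extends the convergence to every later horizon.

The original verification is carried out for the truncated versions of \textsc{MultALMC}. For \textsc{MultCDiff}, its constants contain the inverse covariance of $\varphi_{T-t}$, which diverges as $t\uparrow T$, so it applies to intervals that stop before $T$. The proof given here has neither restriction.

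\section{Discussion}
Strong convexity makes the fast process a Lipschitz function of the slow path, uniformly in $\eps$. Averaging then has to be checked along only one path, and that path is independent of the fast noise. The singularities of the diffusion path do no harm, because the fast drift and its contraction rate blow up together.

The argument has limitations. Like the theorem it proves, it is qualitative. It uses additive noise and Lipschitz bounds that are global in space, so it does not replace the principle of \citet{liu} in its full generality. For multimodal or heavy-tailed targets (H2) can fail, and a substitute for Lemma~\ref{lem:four}(a) would be needed.

\begin{thebibliography}{99}
\bibitem[Cordero-Encinar et al.(2025)]{source}
P.~Cordero-Encinar, A.~B. Duncan, S.~Reich, and O.~D. Akyildiz. Sampling by averaging: A multiscale approach to score estimation. \emph{Advances in Neural Information Processing Systems}, 38, 2025. arXiv:2508.15069.

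\bibitem[De Bortoli et al.(2024)]{tsm}
V.~De Bortoli, M.~Hutchinson, P.~Wirnsberger, and A.~Doucet. Target score matching. arXiv:2402.08667, 2024.

\bibitem[Duston and Bui-Thanh(2026)]{duston}
A.~Duston and T.~Bui-Thanh. Variance-reduced diffusion sampling via target score identity. arXiv:2601.01594, 2026.

\bibitem[Freidlin and Wentzell(1998)]{fw}
M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, second edition, 1998.

\bibitem[Hairer and Li(2020)]{hl}
M.~Hairer and X.-M. Li. Averaging dynamics driven by fractional Brownian motion. \emph{Annals of Probability}, 48, 2020. arXiv:1902.11251.

\bibitem[Kassing and Miwa(2026)]{km}
S.~Kassing and A.~Miwa. Strong averaging principle and long-time dynamics for fast-slow SDEs with increasing time-scale separation and degenerate noise. arXiv:2608.23462, 2026.

\bibitem[Khasminskii(1968)]{khasminskii}
R.~Z. Khasminskii. On the principle of averaging the It\^o's stochastic differential equations. \emph{Kybernetika}, 4:260--279, 1968.

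\bibitem[Li and Sieber(2022)]{ls}
X.-M. Li and J.~Sieber. Slow-fast systems with fractional environment and dynamics. \emph{Annals of Applied Probability}, 32, 2022. arXiv:2012.01910.

\bibitem[Liu et al.(2020)]{liu}
W.~Liu, M.~R\"ockner, X.~Sun, and Y.~Xie. Averaging principle for slow-fast stochastic differential equations with time dependent locally Lipschitz coefficients. \emph{Journal of Differential Equations}, 268, 2020. arXiv:1809.01424.

\bibitem[Pardoux and Veretennikov(2003)]{pv}
E.~Pardoux and A.~Yu. Veretennikov. On Poisson equation and diffusion approximation 2. \emph{Annals of Probability}, 31, 2003.

\bibitem[Roberts and Tweedie(1996)]{rt}
G.~O. Roberts and R.~L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, 2:341--363, 1996.

\bibitem[R\"ockner et al.(2019)]{rsx}
M.~R\"ockner, X.~Sun, and L.~Xie. Strong and weak convergence in the averaging principle for SDEs with H\"older coefficients. arXiv:1907.09256, 2019.

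\bibitem[Young et al.(2026)]{young}
J.~M. Young, P.~Cordero-Encinar, S.~Reich, A.~Duncan, and O.~D. Akyildiz. Diffusion path samplers via sequential Monte Carlo. arXiv:2601.21951, 2026.
\end{thebibliography}

\appendix
\section{Singular endpoints}\label{app:endpoints}
\paragraph{Construction of $Y[z]$.}
Uniqueness is Lemma~\ref{lem:comp} with $h=0$. The Picard--Lindel\"of theorem solves \eqref{eq:ode} on any interval on which $m$ is integrable, so only non-integrable endpoints need attention.

Suppose $m$ is not integrable near $0$. By (H1) and (H3), the defect of $U=Y_0+w$ satisfies
\[
\frac{|h_s|}{m_s}\le\frac{|f(s,z_0,Y_0)|}{m_s}+K\big(|z_s-z_0|+|w_s|\big)\longrightarrow0
\qquad(s\downarrow0).
\]
Let $Y^r$ equal $U$ on $[0,r]$ and solve \eqref{eq:ode} on $[r,T)$. For $r'<r$, apply Lemma~\ref{lem:comp} on $[r',r]$, and then from $r$ onwards with zero defect. This gives $\sup_{t<T}|Y^{r'}_t-Y^r_t|\le\sup_{s\le r}|h_s|/m_s$. Hence $Y^r$ converges uniformly as $r\downarrow0$, and the limit is a continuous solution starting from $Y_0$.

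Suppose $m$ is not integrable near $T$, and let $y^*$ correspond to $z_T$ in (H3). In the same way, the defect of $U=y^*+w-w_T$ satisfies $|h_s|/m_s\to0$ as $s\uparrow T$. Since $\Lambda(r,t)\to\infty$ as $t\uparrow T$, Lemma~\ref{lem:comp} gives
\[
\limsup_{t\uparrow T}|Y_t-y^*|\le\sup_{r<s<T}|h_s|/m_s .
\]
Letting $r\uparrow T$ shows that $Y$ extends continuously with $Y_T=y^*$.

\paragraph{The forced initial value.}
Consider untruncated \textsc{MultALMC} with $1/\lambda_{\kappa t}$ not integrable near $0$, as for the linear schedule. By App.~\ref{app:proof}, $m$ is then not integrable near $0$ and $f(t,z,0)/m_t\to0$. Let $z$ be continuous, and let $Y$ be any solution of \eqref{eq:ode} on $(0,T)$ that is bounded near $0$. Compare it with $U=w$ and let $r\downarrow0$ in \eqref{eq:comp}. This gives $|Y_t-w_t|\le\sup_{s\le t}|h_s|/m_s$, so $Y_t\to0$ as $t\downarrow0$.

Thus no continuous solution has $Y_0\ne0$, and existence for all initial conditions cannot be read literally in this case. If $Y$ is allowed to jump at time zero, the solution for $t>0$ is the one started from $0$. With that reading Theorem~\ref{thm:main} holds for every $Y_0$.

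\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We put each system in the form \eqref{eq:slow}, check (H1)--(H3) and apply Proposition~\ref{prop:avg}.

\paragraph{Overdamped and underdamped \textsc{MultALMC}.}
Let $b$ be the slow drift and take
\[
\alpha=0,\qquad m_t=\frac{M_\pi}{\lambda}+\frac1{1-\lambda}\ge1,\qquad\lambda=\lambda_{\kappa t}.
\]
Strong convexity gives (H2). The drift $f$ is $m_t$-Lipschitz in $x$ and $(L_\pi/M_\pi)m_t$-Lipschitz in $y$, and $|f(t,0,0)|\le m_t|\nabla V_\pi(0)|/M_\pi$. The force $S_t$ is Lipschitz in each variable with constant $\max\{1/(1-\tilde\lambda),L_\pi/\tilde\lambda\}$, and $|S_t(0,0)|\le|\nabla V_\pi(0)|/\tilde\lambda^{1/2}$. The other terms of $b$ are linear with constant coefficients. This proves (H1), also for the truncated systems.

If $m$ is not integrable near $0$, then neither is $1/\lambda$, because the schedule is non-decreasing. So $\lambda\to0$, the system is untruncated, and $Y_0=0$. If $m$ is not integrable near $T$, then $\lambda\to1$, and we take $y^*=x$. In these two cases, respectively,
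\[
\frac{|f(t,z,0)|}{m_t}\le\frac{\sqrt\lambda\,|\nabla V_\pi(0)|}{M_\pi}+\frac{\lambda|x|}{M_\pi(1-\lambda)}\to0,
\qquad
\frac{|f(t,z,x)|}{m_t}\le\frac{1-\lambda}{\sqrt\lambda}\big|\nabla V_\pi(x/\sqrt\lambda)\big|\to0.
\]
This proves (H3). Since $a=0$, Proposition~\ref{prop:avg} applies for every $\eps>0$.

\paragraph{\textsc{MultCDiff}.}
Under $\varphi_\tau(\cdot|y)$, the vector $\zeta=(\zeta_1,\zeta_2)=e^{-A\tau}z$ is Gaussian with mean $(y,0)$ and covariance $R\otimes I$, where
\[
R=R(\tau)=\begin{pmatrix}0&0\\0&1\end{pmatrix}+\int_0^\tau e^{-As}De^{-A^\top s}\,\md s.
\]
The matrix $R$ is smooth on $[0,T]$ and $R_{22}\ge1$. It is positive definite for $\tau>0$, because $(e^{-As})_{12}\ne0$ for small $s>0$. Factor the density into the law of $\zeta_2$ and the law of $\zeta_1$ given $\zeta_2$. Up to a function of $\tau$ alone,
\[
\log\varphi_\tau(z|y)=-\tfrac12|k_\tau z|^2-\tfrac12c_\tau|\ell_\tau z-y|^2,
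\]
where
\[
k_\tau z=\frac{\zeta_2}{\sqrt{R_{22}}},\qquad
\ell_\tau z=\zeta_1-\frac{R_{12}}{R_{22}}\zeta_2,\qquad
c_\tau=\Big(R_{11}-\frac{R_{12}^2}{R_{22}}\Big)^{-1}.
\]
The linear maps $k_\tau,\ell_\tau$ are smooth on the closed interval $[0,T]$, and $\ell_0z=x$. Only the scalar $c_\tau$ is singular: it is positive and continuous on $(0,T]$, and tends to infinity as $\tau\downarrow0$.

With $\tau=T-t$, differentiation gives
\[
f=-\nabla V_\pi(y)+c_\tau(\ell_\tau z-y),\qquad
\nabla_z\log\varphi_\tau=-k_\tau^\top k_\tau z-\ell_\tau^\top\big(\nabla V_\pi(y)+f\big).
\]
Hence \eqref{eq:cdiff} has the form \eqref{eq:slow}, and we take
\[
b=-Az-Dk_\tau^\top k_\tau z-D\ell_\tau^\top\nabla V_\pi(y),\qquad
\alpha_t=-D\ell_\tau^\top,\qquad m_t=M_\pi+c_\tau.
\]
Conditions (H1) and (H2) follow from \Aref{a:target} and the boundedness of $k_\tau,\ell_\tau$. The rate $m$ is bounded near $t=0$, and $f(t,z,x)/m_t\to\ell_0z-x=0$ as $t\uparrow T$. So (H3) holds with $y^*=x$. Proposition~\ref{prop:avg} gives the convergence, together with existence and uniqueness for small $\eps$.

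Finally, let $\eps>0$ be arbitrary. Since $\alpha_T=-D\ell_0^\top=0$, there is $T'<T$ such that the constant $a$, computed on $[T',T]$, satisfies $4\eps aK\le1$. On $[0,T']$ the system has globally Lipschitz coefficients, hence a unique solution. The pathwise contraction in Proposition~\ref{prop:avg} continues it uniquely to $[T',T]$. \qed

\end{document}
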